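# How many states does a Markovian game need to implement a distribution of power?

Claude

*Autonomous unpublished manuscript*

**Abstract** A single voting rule cannot give its players an arbitrary distribution of Shapley–Shubik power. In a Markovian game several rules alternate, and power is averaged over time. We ask how closely a game with $k$ states can match a prescribed distribution among $P\ge2$ players, in $\ell_1$ distance and for the worst target. Under the average criterion, the optimal error is $\Theta(1/k)$ if the states are equally frequent, and $2^{-\Theta(k)}$ for the best chain fixed before the target is known. If the chain may depend on the target, the optimal error is $2^{-\Theta(k^2)}$ for all $P\ge 2k$, and this remains true for every discount factor $\beta\ge3/4$. Hence $\Theta(\min\{P,\sqrt{\log(1/\varepsilon)}\})$ states are necessary and sufficient to guarantee accuracy $\varepsilon$. The constructions use only superadditive weighted voting games, while the lower bounds hold for all monotone simple games. All constants are independent of $P$.

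**Keywords** Shapley–Shubik power index · Markovian game · weighted voting game · inverse problem

## 1 Introduction

The Shapley–Shubik index [14] measures the power of a voter by the probability that she is pivotal when the voters arrive in random order. The designer of a committee faces the inverse problem: the shares of power are given, and a rule that produces them has to be found.

For static games this problem has been studied at length. De, Diakonikolas and Servedio [4] approximately reconstruct a weighted voting game from its indices. Neyman [11] proved that power is close to weight when all weights are small and the quota is not extreme. Many targets, however, are out of reach. Alon and Edelman [1] proved this for the Banzhaf index, and Kurz [8] extended their argument to several other indices. For the Shapley–Shubik index, Kurz [7] computed that no simple game with at most 15 voters comes closer than $1/3$ to $(3/4,1/4,0,\dots,0)$.

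Institutions can also let the rule change over time, as in the rotation of voting rights at the European Central Bank [3]. Avrachenkov, Cottatellucci and Maggi [2] give a general model of this situation. In their simple Markovian games, a Markov chain selects the static game to be played at each step. They study how to estimate the resulting long-run index, SSM.

We ask which values SSM can take when the number $k$ of states is limited. Two classical devices implement any target exactly. One rotates a dictatorship among the players. The other uses the target as weights and draws the quota uniformly, following Mann and Shapley [9]. Both use a number of rules that grows with the number of players. We know of no earlier study of the trade-off between accuracy and the number of rules.

One might expect each new state to supply a bounded number of correct binary digits. We show that this is so for the best chain fixed in advance. When the chain can be adapted to the target, each of the $k$ states supplies a number of digits proportional to $k$, however large the committee is. The reason is that about $k$ large players can be given weights that smooth out the effect of the quota on everybody else. The power they receive in doing so is later deducted from their own shares. An arithmetic obstruction shows that the resulting rate $2^{-\Theta(k^2)}$ is optimal once there are at least $2k$ players.

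Two auxiliary results concern static games. Theorem 1 is a Shapley–Shubik analogue of the Alon–Edelman theorem, of which we know no published version. Theorem 3 shows that, for any weights, some quota above one half gives no player more than four times her share of the weight.

The article is organized as follows. Sect. 2 presents the model. Sect. 3 proves the main lower bound. Sect. 4 treats chains fixed in advance, and Sect. 5 treats chains adapted to the target. Sect. 6 derives the number of states needed for a given accuracy and discusses discounting. The longer proofs are in the appendices.

A word on notation. The norm $\|\cdot\|$ is the $\ell_1$ norm, $[m]=\{1,\dots,m\}$, and $y(Z)=\sum_{i\in Z}y_i$. For integer random variables, $d(X,Y)$ is the $\ell_1$ distance between their laws. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 2 Markovian model and background results

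There are $P\ge2$ players. A *simple game* is a monotone map $v:2^{[P]}\to\{0,1\}$ with $v(\emptyset)=0$ and $v([P])=1$. Given nonnegative weights $w$ with sum $W>0$, the *weighted voting game* $[q;w]$ has $v(\Lambda)=1$ if and only if $w(\Lambda)\ge q$. All the games that we construct have $W/2<q\le W$, so they are superadditive, as assumed in [2].

We use Owen's formula [13] for the Shapley–Shubik index:
$$\mathrm{SS}_i(v)=\int_0^1\mathbb E\big[v(\Lambda_p\cup\{i\})-v(\Lambda_p\setminus\{i\})\big]\,dp, \tag{1}$$
where $\Lambda_p$ contains each player independently with probability $p$. The vector $\mathrm{SS}(v)$ is a probability vector. Formula (1) also makes sense for a constant $v$, and then gives zero.

For weighted games, let $p$ be uniform on $[0,1]$ and, given $p$, let $B_1,\dots,B_P$ be independent Bernoulli($p$) variables. Put $L=\sum_iw_iB_i$ and $L_i=L-w_iB_i$. Then (1) reads
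$$\mathrm{SS}_i([q;w])=\Pr(L_i<q\le L_i+w_i). \tag{2}$$

**Definition 1** A *simple Markovian game* with $k$ states consists of a transition matrix $\mathbf P$ on $[k]$ and simple games $v^{(1)},\dots,v^{(k)}$. Its index is
$$\mathrm{SSM}=\sum_{s=1}^k\sigma_s\,\mathrm{SS}(v^{(s)}).$$
Under the *average criterion*, $\mathbf P$ is irreducible and $\sigma$ is its stationary distribution. Under the *$\beta$-discounted criterion*, $\sigma$ is the row of $(1-\beta)(\mathbf I-\beta\mathbf P)^{-1}$ that corresponds to a designated initial state.

This is the definition in [2], except for the factor $1-\beta$, which makes $\sigma$ a probability vector. Under the average criterion every positive probability vector $\sigma$ occurs: let all rows of $\mathbf P$ equal $\sigma$.

**Definition 2** A *target* is a probability vector $x\in\mathbb R^P$. The *error* of a Markovian game for $x$ is $\|\mathrm{SSM}-x\|$.

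We will use three standard facts.

* **Hoeffding's inequality.** Given $p$, each of the events $L\ge pW+t$ and $L\le pW-t$ has probability at most $\exp(-2t^2/\sum_iw_i^2)$, for $t>0$.
* **Margulis–Russo formula and Poincaré inequality** [12, Ch. 8]. Let $f$ be monotone and Boolean, and let $F(p)=\mathbb Ef(\Lambda_p)$. Then $F'(p)=\sum_i\mathbb E[f(\Lambda_p\cup\{i\})-f(\Lambda_p\setminus\{i\})]$ and $p(1-p)F'\ge F(1-F)$. In particular, $F'\ge4F(1-F)$.
* **Hanson's bound** [5]. The least common multiple of $1,\dots,m$ is less than $3^m$.

## 3 Limits of games with few states

A target may be supported on a few players, but the designer can still involve the others in the rules. We first show that this helps little, unless the others receive appreciable power. The proof is in Appendix A.

**Theorem 1** *Let $v$ be a simple game, let $1\le m\le P$, and let $\eta=\sum_{i>m}\mathrm{SS}_i(v)$. There is a monotone, possibly constant, map $\bar v:2^{[m]}\to\{0,1\}$ such that*
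$$|\mathrm{SS}_i(v)-\mathrm{SS}_i(\bar v)|\le 7\cdot3^m\eta\qquad\text{for all } i\le m.$$

The indices of an $m$-player game have a small common denominator. Any $m/2$ index vectors therefore satisfy a common linear relation with small integer coefficients. We choose a target that is far from satisfying any such relation.

**Theorem 2** *Let $k\ge1$ and $P\ge2k$. There is a target for which every simple Markovian game with at most $k$ states has error at least $3^{-14k^2}$, under either criterion.*

*Proof* Put $m=2k$, $H=3^m$ and $\theta=1/(2H+1)$. Let $x_i$ be proportional to $\theta^i$ for $i\le m$, and zero for $i>m$. Then $x_m\ge\theta^m$.

Consider a game with error $\varepsilon$. Let $\eta_s$ be the total index of the players $i>m$ in state $s$, so that $\sum_s\sigma_s\eta_s\le\varepsilon$. Let $b^{(s)}\in\mathbb R^m$ be the index vector of the map that Theorem 1 associates with $v^{(s)}$. Then
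$$\sum_{i\le m}\Big|x_i-\sum_s\sigma_sb^{(s)}_i\Big|\le(1+7m3^m)\,\varepsilon. \tag{3}$$

By (1), each $b_i^{(s)}$ is the integral over $[0,1]$ of an integer polynomial of degree less than $m$. Hence $Db^{(s)}$ is an integer vector, where $D=\mathrm{lcm}(1,\dots,m)\le H$. Moreover, $b^{(s)}\ge0$ and $\|b^{(s)}\|\le1$.

We apply the pigeonhole argument of Siegel's lemma. As $a$ ranges over the $(H+1)^{2k}$ points of $\{0,\dots,H\}^m$, the tuple $(Da\cdot b^{(s)})_s$ takes at most $(H^2+1)^k$ values. Two points therefore give the same tuple. Their difference $a$ is a nonzero integer vector with $|a_i|\le H$, orthogonal to every $b^{(s)}$.

If $a_j$ is its first nonzero coordinate, then
$$\Big|\sum_{i\le m} a_ix_i\Big|\ge x_j\Big(1-\frac{H\theta}{1-\theta}\Big)=\frac{x_j}2\ge\frac{\theta^m}2.$$
By (3), the left-hand side is at most $H(1+7m3^m)\varepsilon$. Since $\theta\ge3^{-m-1}$, we obtain
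$$\varepsilon\ge \frac{3^{-m^2-3m}}{16m}\ge3^{-14k^2}.\qquad\square$$

## 4 Chains fixed in advance

In this section $\sigma$ is given, and the designer chooses only the stage games. A state can add power to a player but cannot take any away. We therefore need rules that do not overshoot the target in any coordinate.

**Theorem 3** *For every target $x$ there is a quota $q\in(1/2,1]$ such that $\mathrm{SS}_i([q;x])\le4x_i$ for all $i$.*

*Proof* We use the covering argument behind the Hardy–Littlewood maximal inequality. Let $\mu$ be the law of $L$ for the weights $x$. It is symmetric about $1/2$. By (2),
$$\mathrm{SS}_i([q;x])\le\mu([q-x_i,q+x_i]).$$

Suppose that the claim fails. Players of weight zero have index zero, and only finitely many games arise as $q$ varies. Hence there is $\lambda>2$ such that every $q\in(1/2,1]$ lies in an open interval $I$ with $\mu(I)>\lambda|I|$. By symmetry, the same holds for every $q\in[0,1/2)$.

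Take a compact subset of $[0,1]\setminus\{1/2\}$ of Lebesgue measure greater than $2/\lambda$. Cover it by finitely many such intervals, and pass to a minimal subcover. No point then lies in three of the intervals. Thus $2\ge\sum_I\mu(I)>\lambda\sum_I|I|>2$, a contradiction. $\square$

**Theorem 4** *Fix a positive probability vector $\sigma$ on $[k]$, and put $T_s=\sum_{l\ge s}\sigma_l$.*

*(i) Let $s^*$ be the first index with $\sigma_s>T_s/4$. For every target there are weighted voting stage games with error at most $2T_{s^*}$.*

*(ii) Let $t\in[0,1]$ be at distance $\Delta$ from the set $\{\sum_s\sigma_sb_s:b\in\{0,\frac12,1\}^k\}$. For the target $(t,1-t,0,\dots,0)$, every choice of simple stage games has error at least $\Delta/64$.*

*Proof* (i) Start from the residual $r=x$. At a stage $s<s^*$, we have $r\ge0$ and $\|r\|=T_s$. Theorem 3 gives a game with $\mathrm{SS}(v^{(s)})\le4r/T_s$. Subtracting $\sigma_s\mathrm{SS}(v^{(s)})$ leaves a nonnegative residual of norm $T_{s+1}$. At stage $s^*$, both the residual and the contribution of the remaining states have norm $T_{s^*}$, whichever games these states use.

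(ii) Let $\varepsilon$ be the error, and apply Theorem 1 with $m=2$ in each state. The first coordinate $b_s$ of the resulting index vector lies in $\{0,\frac12,1\}$. As in (3), $|t-\sum_s\sigma_sb_s|\le(1+63)\varepsilon$. $\square$

**Corollary 1** *If $\sigma$ is uniform, the optimal error for the worst target lies between $1/(256k)$ and $6/k$. If $\sigma$ is chosen optimally, but before the target, it lies between $3^{-k}/128$ and $2(3/4)^{k-1}$.*

*Proof* For uniform $\sigma$ we have $T_{s^*}\le3/k$, and $t=1/(4k)$ gives $\Delta=1/(4k)$. For any $\sigma$, the set in (ii) has at most $3^k$ points, so some $t$ has $\Delta\ge3^{-k}/2$. Finally, choosing $T_s=(3/4)^{s-1}$ gives $s^*=k$. $\square$

## 5 Chains adapted to the target

We now let the designer choose $\sigma$ too, and show that the rate in Theorem 2 is attained.

**Definition 3** A *voting vector* is a nonnegative multiple of the index vector of a weighted voting game whose quota exceeds half the total weight.

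Our goal is to approximate the target by a sum of few voting vectors. Dictatorships and unanimity games show that every nonnegative multiple of the indicator of a set of players is a voting vector.

### 5.1 Smoothing the quota

Suppose that the weight contributed by a set $Z$ of players has a law that barely changes under small shifts. The next lemma shows that, for a suitable quota, the power of the other players is then nearly proportional to their weights. Its proof, in Appendix B, builds on the averaging over quotas in [9].

**Lemma 1** *Let $w$ be nonnegative integer weights with sum $W$ and maximum $w^*$. Let $Z$ be a set with $w(Z)>0$, and suppose that $w_i\le A$ for $i\notin Z$. Let $L_Z(p)$ be distributed as $\sum_{i\in Z}w_iB_i$ given $p$, and put*
$$\alpha=\int_{1/8}^{7/8}\max_{t\in\{0,\dots,A\}}d\big(L_Z(p),L_Z(p)+t\big)\,dp,\qquad\gamma=e^{-W/(128w^*)},\qquad\rho=\alpha+2\gamma.$$
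*Assume that $\gamma\le1/10$. Let $\kappa$ be a probability vector on the players outside $Z$ that have positive weight. Then there is a voting vector $z$, arising from the weights $w$, such that*
$$\sum_i\kappa_i\Big|\frac{z_i}{w_i}-1\Big|\le20\rho\qquad\text{and}\qquad z(Z)\le20\,w(Z).$$

### 5.2 Two uses of smoothing

In the first use, $O(m)$ players with generic weights provide exponentially accurate smoothing. A single state then corrects about $m$ binary digits of all the other players at once, without overshooting. The generic weights are found by a collision estimate, as in the analysis of random subset sums by Impagliazzo and Naor [6]. The proof is in Appendix C.

**Lemma 2** *Let $m$ be an integer larger than a suitable absolute constant. Let $Z$ be a set of $1000m$ players, let $M>0$, and let $r_i\in[0,M]$ for $i\notin Z$. There is a voting vector $y$ such that*
$$0\le r_i-y_i\le3\cdot2^{-m}M\quad(i\notin Z),\qquad y(Z)\le2^{7m}M.$$

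A small residual in each coordinate need not be small in norm, because $P$ is arbitrary. The second use of smoothing removes such a residual with one more state. Neyman's theorem [11] is a qualitative statement of this kind, but we need a polynomial rate. We obtain one by altering the weights of a few players. The proof is in Appendix D.

**Lemma 3** *Let $\varepsilon>0$ be smaller than a suitable absolute constant. If $r\in[0,\varepsilon^5]^P$ and $\|r\|\le1$, there is a voting vector $y$ with $\|r-y\|\le C\varepsilon$.*

### 5.3 The construction

**Theorem 5** *For all $P\ge2$, all $k\ge1$ and every target, there is a Markovian game with at most $k$ states and superadditive weighted voting stage games whose error under the average criterion is at most $C\,2^{-ck^2}$. For each $\beta\in[3/4,1)$, the same statement holds under the $\beta$-discounted criterion.*

*Proof* The error never exceeds 2, so we may assume that $k$ is large. Put $m=\lfloor k/1020\rfloor$, $n=1000m$ and $\varepsilon=2^{-m^2}$. Order the players so that $x_1\ge\dots\ge x_P$. If at most $n$ coordinates are positive, dictatorships implement $x$ exactly. Otherwise put $Z=[n]$. We subtract voting vectors from $x$ in four steps, and call what remains the residual.

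*Step 1.* Suppose that the residual lies in $[0,M]$ outside $Z$. Subtracting $M/2$ from each of these coordinates that exceeds $M/2$ uses one voting vector and halves the bound. Initially we may take $M=x_n$. After $7m+1$ halvings, the bound is $M_0=2^{-7m-1}x_n$.

*Step 2.* Apply Lemma 2 successively $10m$ times. Each application keeps the residual nonnegative outside $Z$ and multiplies its bound by $3\cdot2^{-m}\le2^{-m/2}$. The final bound is at most $2^{-5m^2}=\varepsilon^5$. The total amount subtracted on $Z$ is at most
$$2^{7m}M_0\big(1+\tfrac12+\tfrac14+\cdots\big)=x_n.$$
Since $x_i\ge x_n$ for $i\in Z$, the residual is nonnegative on $Z$ as well.

*Step 3.* Remove the residual on $Z$ exactly, with $n$ dictatorships.

*Step 4.* The residual now lies in $[0,\varepsilon^5]^P$ and has norm at most 1. Apply Lemma 3 to it.

We have used at most $1017m+2\le k$ voting vectors, and their sum $Y$ satisfies $\|x-Y\|\le C\varepsilon$. As $\|x\|=1$, it follows that $\big\|x-Y/\|Y\|\big\|\le2C\varepsilon$. The vector $Y/\|Y\|$ is a convex combination of at most $k$ index vectors. Taking its nonzero coefficients as $\sigma$ proves the claim for the average criterion.

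Now let $\beta\ge3/4$. In the initial state, play a game $v$ with $\mathrm{SS}(v)\le4x$, as given by Theorem 3. Then
$$x'=\frac{x-(1-\beta)\,\mathrm{SS}(v)}{\beta}$$
is a target. Approximate it as above with $k-1$ further states and coefficients $\sigma'$, and let every row of $\mathbf P$ be $\sigma'$. The initial state has discounted weight $1-\beta$, and the others have weights $\beta\sigma'$. The error for $x$ is therefore $\beta$ times the error for $x'$. $\square$

**Remark 1** Theorems 2 and 5 show that, for $P\ge2k$, arbitrary simple games can improve on weighted voting games only through the constants in the bound. We have not optimized these constants. As they stand, Theorem 5 improves on Corollary 1 only for large $k$.

## 6 Number of states for a given accuracy

**Corollary 2** *Let $P\ge2$ and $0<\varepsilon\le1/2$. Adopt the average criterion, or the discounted criterion with $\beta\ge3/4$, and let the chain depend on the target. The least $k$ such that every target can be implemented with error at most $\varepsilon$ by a game with at most $k$ states is*
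$$\Theta\Big(\min\big\{P,\sqrt{\log(1/\varepsilon)}\big\}\Big).$$
*This holds both for simple and for weighted voting stage games, with absolute implied constants.*

*Proof* Theorem 5 gives the bound $O(\sqrt{\log(1/\varepsilon)})$. Dictatorships give the bound $P$, or $P+1$ when the initial state is treated as in the proof of Theorem 5. Conversely, by Theorem 2, $k$ states do not suffice if $k\le P/2$ and $3^{-14k^2}>\varepsilon$. $\square$

Some restriction on the discount factor is unavoidable.

**Proposition 1** *If $\beta<1/3$, every simple Markovian game, with any number of states, has $\beta$-discounted error at least $(1-3\beta)/384$ for the target $(2/3,1/3,0,\dots,0)$.*

*Proof* Let $\varepsilon$ be the error, and let $\sigma_0\ge1-\beta$ be the weight of the initial state. Apply Theorem 1 with $m=2$ to the game of that state, and put $b=\mathrm{SS}(\bar v)$. We have $\sigma_0\eta\le\varepsilon$, and hence $\sigma_0b_i\le x_i+64\varepsilon$ for $i=1,2$.

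If $b_1=1$ or $b_2\ge1/2$, this gives $64\varepsilon\ge(1-3\beta)/6$. The only other case is $b=0$. Then $1-\eta\le126\eta$, so that $\varepsilon\ge\sigma_0/127\ge1/384$. $\square$

## 7 Conclusions

We determined how well simple Markovian games with $k$ states can implement a prescribed distribution of Shapley–Shubik power. The answer depends on the designer's control over the chain, as Table 1 shows. In each row, weighted voting games attain the rate and general simple games cannot improve it.

| Chain | Optimal error for the worst target | Range | Reference |
|---|---|---|---|
| Equally frequent states | $\Theta(1/k)$ | $P\ge2$ | Corollary 1 |
| Best chain fixed in advance | $2^{-\Theta(k)}$ | $P\ge2$ | Corollary 1 |
| Chain adapted to the target | $2^{-\Theta(k^2)}$ | $P\ge2k$ | Theorems 2 and 5 |

**Table 1** Accuracy attainable with $k$ states under the average criterion. The last row also holds for discount factors $\beta\ge3/4$.

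Two questions remain open. We do not know the exact rate when $k<P<2k$. Nor do we know the smallest discount factor at which all targets can be approximated arbitrarily well. By Proposition 1 and Theorem 5, it lies between $1/3$ and $3/4$.

## A Proof of Theorem 1

For $\Lambda\subseteq[m]$, let $F_\Lambda(p)$ be the probability that $\Lambda$ wins when each player $i>m$ joins it independently with probability $p$. This polynomial is nondecreasing in $p$ and monotone in $\Lambda$. By (1) and the Margulis–Russo formula,
$$\eta=\sum_{\Lambda\subseteq[m]}\eta_\Lambda,\qquad\text{where}\quad\eta_\Lambda=\int_0^1t^{|\Lambda|}(1-t)^{m-|\Lambda|}F'_\Lambda(t)\,dt.$$
Set $\bar v(\Lambda)=1$ if $F_\Lambda(1/2)>1/2$, and $\bar v(\Lambda)=0$ otherwise. This map is monotone. Fix $\Lambda$, and write $F=F_\Lambda$ and $\ell=|\Lambda|$.

We first claim that
$$|F(1/2)-\bar v(\Lambda)|\le6\,[F(2/3)-F(1/3)]\le6\cdot3^m\eta_\Lambda. \tag{4}$$
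The second inequality holds because $t^\ell(1-t)^{m-\ell}\ge3^{-m}$ on $[1/3,2/3]$. For the first, suppose that $a=F(1/2)\le1/2$. If $F(2/3)\ge3/4$, then $F(2/3)-F(1/2)\ge1/4\ge a/6$. Otherwise $F'\ge4F(1-F)\ge a$ on $[1/2,2/3]$, and again $F(2/3)-F(1/2)\ge a/6$. The case $F(1/2)>1/2$ follows by applying the same argument to $1-F(1-p)$.

Next, put $\omega_j(p)=p^j(1-p)^{m-1-j}$, and let $j\in\{\ell-1,\ell\}$ with $0\le j\le m-1$. For $t\le1/2$ we have $\int_0^t\omega_j\le t^\ell$. For $t\ge1/2$ we have $\int_t^1\omega_j\le(1-t)^{m-\ell}$. In its own range, each of these bounds is at most $2^mt^\ell(1-t)^{m-\ell}$. Writing $F(p)-F(1/2)$ as an integral of $F'$ and exchanging the order of integration, we get
$$\int_0^1\omega_j(p)\,|F(p)-F(1/2)|\,dp\le2^m\eta_\Lambda.$$
Together with (4), this gives
$$\int_0^1\omega_j(p)\,|F_\Lambda(p)-\bar v(\Lambda)|\,dp\le7\cdot3^m\eta_\Lambda. \tag{5}$$

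Finally, for $i\le m$, formula (1) yields
$$\mathrm{SS}_i(v)=\sum_{\Lambda\subseteq[m]\setminus\{i\}}\int_0^1\omega_{|\Lambda|}\,\big(F_{\Lambda\cup\{i\}}-F_\Lambda\big)\,dp.$$
The same formula with $\bar v(\Lambda)$ in place of $F_\Lambda$ gives $\mathrm{SS}_i(\bar v)$. Each subset of $[m]$ occurs exactly once in the sum, with a weight covered by (5). Summing (5) over the subsets completes the proof. $\square$

## B Proof of Lemma 1

Let $J$ be the set of integers in $(W/2,3W/4]$. Put $g(q)=\Pr(L=q)$ and $\phi_i(q)=\mathrm{SS}_i([q;w])$. By (2),
$$\phi_i(q)=\sum_{t=1}^{w_i}\Pr(L_i+t=q),\qquad\text{and hence}\qquad\sum_{q\in J}\phi_i(q)\le w_i. \tag{6}$$

The assumption on $\gamma$ implies $w^*\le W/16$. Since $\sum_iw_i^2\le w^*W$, Hoeffding's inequality shows that, given $p$, each of the events $L\ge pW+W/16$ and $L\le pW-W/16$ has probability at most $\gamma$. Considering $p\in[9/16,11/16]$, we obtain
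$$\sum_{q\in J}g(q)\ge\frac{1-2\gamma}8\ge\frac1{10}. \tag{7}$$

Fix $i\notin Z$ and $1\le t\le w_i$. We compare $L_i+t$ with $L$, noting that they differ by at most $w_i\le\min\{A,W/16\}$.

If $p>7/8$ and either variable lies in $J$, then $L\le13W/16<pW-W/16$. If $p<1/8$ and either lies in $J$, then $L>7W/16>pW+W/16$. Thus, for each of the two variables, the probability that it lies in $J$ while $p\notin[1/8,7/8]$ is at most $\gamma$.

If $p\in[1/8,7/8]$, condition on $p$ and on all $B_l$ with $l\notin Z$. Both variables become translates of $L_Z(p)$, by amounts that differ by at most $A$.

Combining these cases, we find $\sum_{q\in J}|\Pr(L_i+t=q)-g(q)|\le\alpha+2\gamma=\rho$. Averaging over $t$ gives
$$\sum_{q\in J}\Big|\frac{\phi_i(q)}{w_i}-g(q)\Big|\le\rho. \tag{8}$$

Now define
$$h(q)=\frac1\rho\sum_i\kappa_i\Big|\frac{\phi_i(q)}{w_i}-g(q)\Big|+\frac1{w(Z)}\sum_{i\in Z}\phi_i(q).$$
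By (6) and (8), $\sum_{q\in J}h(q)\le2$. By (7), some $q\in J$ has $g(q)>0$ and $h(q)\le20g(q)$. The vector $z=\phi(q)/g(q)$ has the required properties. $\square$

## C Proof of Lemma 2

Put $n=1000m$, $K=2^m$ and $Q=K^7$.

*Weights on $Z$.* Draw them independently and uniformly from $\{Q+1,\dots,2Q\}$. Fix $p\in[1/8,7/8]$, let $B'$ be an independent copy of $B$ given $p$, and put $V=\sum_{i\in Z}(B_i-B_i')w_i$. For fixed weights, the squared $\ell_2$ distance between the laws of $L_Z(p)$ and $L_Z(p)+1$ equals
$$2\,[\Pr(V=0)-\Pr(V=1)].$$

We average this quantity over the weights. Suppose that $B$ and $B'$ differ in at least two places of $Z$. Then $V$ contains two independent summands, each uniform on $Q$ consecutive integers. Its probabilities at adjacent integers therefore differ by at most $Q^{-2}$. Each place differs with probability $2p(1-p)\ge7/32$, so the remaining case has probability at most $n(25/32)^{n-1}\le Q^{-2}$. The mean squared distance is thus at most $4Q^{-2}$.

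Both laws are supported on a common set of at most $4nQ$ points. By the Cauchy–Schwarz inequality, the mean of $d(L_Z(p),L_Z(p)+1)$ is at most $4\sqrt{n/Q}$. Hence we can fix weights on $Z$ such that
$$\int_{1/8}^{7/8}d\big(L_Z(p),L_Z(p)+1\big)\,dp\le4\sqrt{n/Q}. \tag{9}$$

*Weights outside $Z$.* Put $u=M/K$ and $w_i=\max\{\lfloor r_i/u\rfloor-1,0\}\le K$. If all these weights vanish, then every $r_i<2u$, and $y=0$ works.

Otherwise apply Lemma 1 with $A=K$. By (9) and the triangle inequality, $\alpha\le4\sqrt n\,K^{-5/2}$. Since $W\ge nQ$ and $w^*\le2Q$, we have $\gamma\le e^{-n/256}\le K^{-5}$. For large $m$, therefore, $20\rho\le K^{-2}$.

Let $\kappa$ be uniform on a set that contains one player of each positive weight occurring outside $Z$. This set has at most $K$ members, and players of equal weight have equal index. Lemma 1 therefore gives
$$|z_i-w_i|\le20\rho Kw_i\le1\qquad\text{whenever } i\notin Z \text{ and } w_i>0.$$

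Put $y=uz$. If $i\notin Z$ and $w_i>0$, then $u(w_i+1)\le r_i<u(w_i+2)$, and so $0\le r_i-y_i<3u$. If $w_i=0$, then $y_i=0$ and $r_i<2u$. Finally, $y(Z)\le40nQM/K\le QM$ for large $m$. $\square$

## D Proof of Lemma 3

If $\|r\|\le3\varepsilon$, take $y=0$. Otherwise $P\ge\varepsilon^{-4}$. Put $u=\varepsilon/P$ and $A=\lfloor\varepsilon^4P\rfloor\ge1$. For the integers $0\le l\le\log_2A$, define
$$N_l=\big\lceil\varepsilon^{-2}(A/2^l)^{1/2}\big\rceil.$$
Summing geometric series, we find for small $\varepsilon$ that
$$\sum_lN_l\le7\varepsilon^{-2}\sqrt A\le7\sqrt P\le\varepsilon P,\qquad\sum_l2^lN_l\le7\varepsilon^{-2}A.$$

Let $Z$ consist of $\sum_lN_l$ players with the smallest values of $r_i$. Then $r(Z)\le\varepsilon$. For each $l$, give weight $2^l$ to $N_l$ of these players, so that $u\,w(Z)\le7\varepsilon^3$. For $i\notin Z$, put $w_i=\lfloor r_i/u\rfloor\le A$.

The weights outside $Z$ sum to at least $(\|r\|-r(Z)-uP)/u\ge P$, and $w^*\le A$. Hence $W/w^*\ge\varepsilon^{-4}$, and $\gamma\le\varepsilon$ for small $\varepsilon$.

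The variable $L_Z(p)$ has the form $\sum_l2^lX_l$, where the $X_l$ are independent binomial variables with parameters $N_l$ and $p$. The binomial law is unimodal, so $d(X_l,X_l+1)$ is twice its largest probability. This is at most $CN_l^{-1/2}$ for $p\in[1/8,7/8]$. A shift by $t\le A$ is obtained by adding the $l$th binary digit of $t$ to $X_l$, for each $l$. Consequently
$$\alpha\le C\sum_lN_l^{-1/2}\le C\varepsilon\sum_l(2^l/A)^{1/4}\le C\varepsilon,$$
and so $\rho\le C\varepsilon$.

Apply Lemma 1 with $\kappa_i$ proportional to $w_i$ outside $Z$, and put $y=uz$. Since $u\sum_{i\notin Z}w_i\le1$, we conclude that
$$\|r-y\|\le r(Z)+u\,z(Z)+uP+u\sum_{i\notin Z}|z_i-w_i|\le2\varepsilon+140\varepsilon^3+20\rho\le C\varepsilon.\qquad\square$$
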